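\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\allowdisplaybreaks[3]

\title{\LARGE\bf Order-Independent Peak Error Bounds for Quantized Inversion\\
of Linear Systems and Application to Disturbance Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how closely integer-valued inputs can reproduce the output that a real-valued input generates in a discrete-time LTI system. For every minimal system with $m$ inputs and $p$ outputs, the best causal trade-off between peak input deviation and peak output error is determined within the factor $2\pi\sqrt{m+p}$, whatever the order, poles and zeros. For one input the answer is a Bode-type integral, and unlimited preview gains at most the same factor. Finite input alphabets are also covered for one input, down to two levels, provided that the reference stays away from the extreme levels. The method is applied to disturbance observers that know the disturbance exactly after a delay $L\ge1$. Their optimal peak-to-peak performance equals an optimal $H_2$ performance within a factor of order $\sqrt{mL\log((m+p)L)}$, whereas linear designs can lose a factor of order $\sqrt n$ on plants of order $n$. The laws are nonlinear and are determined by noise-free data. No efficient way to compute them is claimed.
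\end{abstract}

\section{Introduction}

\noindent In the behavioral approach, one sufficiently exciting experiment represents all trajectories of a controllable linear system \cite{Willems,MR}. Eun, Lee and Shim \cite{ELS} combined this fact with the $L$-delay inverse of \cite{Sain} to recover inputs from outputs; see \cite{Breukelman} for later work on convergence. They proposed two uses of the inverse. One is to find an input in a constraint set whose output is close to a desired one. The other is a disturbance observer, which subtracts the delayed disturbance from the input.

Neither construction says what accuracy is possible. For a convex constraint set the first problem is a convex program. For an actuator with a few levels it is an integer program, and even the order of magnitude of its value is unclear. This leads to the question of the present paper: {\em how small can the output error be kept, at all times and without knowledge of the future, when the input is quantized or is corrupted by a disturbance that is learned only afterwards?}

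Partial answers are known. If the rounding error is modeled as white noise and saturation is ignored, the mean square error is governed by a logarithmic integral \cite{GC}. For the peak error, optimal linear error feedback is explicit for minimum-phase plants \cite{AS}, and is in general an $\ell_1$ design problem \cite{DP}. For a low-pass band, two levels give an error that is exponentially small in the oversampling ratio \cite{Gunturk,DGK}, and counting limits the exponent \cite{KW}. Nearly optimal exponents are available when the reconstruction operator may be designed as well \cite{CG}, which is not the case for a given plant. In peak-to-peak disturbance rejection, smooth nonlinear controllers do not improve on linear ones \cite{DS}, but nonsmooth ones can \cite{Stoorvogel}. They can be obtained from invariant set recursions \cite{Bertsekas,Shamma}, which do not give a formula for the optimum.

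We show that both worst-case problems are governed by quadratic costs, with constants that do not depend on the order of the plant. Theorem~\ref{thm:main} treats quantized inversion. For a stable plant $G$ with one input and one output, let $\mu$ be the geometric mean of $(a^{-2}+\delta^{-2}|G|^2)^{1/2}$ over frequency. A causal law with peak input deviation $a$ and peak output error $\delta$ exists if $\mu\le1/\pi$, and no law of any kind exists if $\mu>2\sqrt2$. One consequence is exponential accuracy with two levels for pass bands of arbitrary shape. Theorem~\ref{thm:dob} compares the optimal peak-to-peak and $H_2$ performance of disturbance observers.

The proofs belong to discrepancy theory \cite{BN}. The use of Gram--Schmidt directions for lattice covering goes back to \cite{Babai,BS}. The idea of working with a density of small directional total variation, built from squared cosines and transformed by $L_1$ contractions, is recalled from recent work on the Koml\'os conjecture \cite{GFL,KL}. These two preprints are cited from memory, and no result of theirs is assumed. A Koml\'os-type bound rounds an input known in advance, with an error proportional to the $H_2$ norm of the plant. The step needed here is Lemma~\ref{lem:rule}, which gives a causal law and lets later samples compensate earlier ones. This replaces the $H_2$ norm by a geometric mean, which can be arbitrarily smaller.

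Section II reviews the required facts. Section III constructs the quantized inverse, and Section IV turns to disturbance observers. Conclusions are in Section V.

\section{Review of Quadratic Costs and Convexity}

Throughout, the system
\begin{subequations}\label{sys}
\begin{align}
x(k+1)&=Ax(k)+Bu(k),\quad x(0)=0,\\
y(k)&=Cx(k)+Du(k)
\end{align}
\end{subequations}
has $x\in\R^n$, $u\in\R^m$, $y\in\R^p$, and is controllable and observable. Both its transfer matrix and its input-output map are denoted by $G$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum over time and components. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of a filter are those of its impulse response.

Let the desired output be $Gv$, where the real-valued reference $v$ is supplied, for instance, by an unconstrained inverse or by a convex relaxation. The quantization step is normalized to one.

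\begin{definition}
A pair $(a,\delta)$ of positive numbers is {\em attainable} if for every sequence $v(k)\in\R^m$ there is a sequence $u(k)\in\Z^m$ with
\[
\|u-v\|_\infty\le a,\qquad \|Gu-Gv\|_\infty\le\delta .
\]
It is {\em causally attainable} if $u(k)$ can be chosen as a function of $v(0),\dots,v(k)$.
\end{definition}

With $e=u-v$, the two bounds read $\|Fe\|_\infty\le1$, where
\begin{equation}\label{F}
F=\begin{bmatrix}I_m/a\\ G/\delta\end{bmatrix}.
\end{equation}
Let $F_N$ be the $(m+p)N\times mN$ matrix of $F$ on the times $0,\dots,N-1$. Define positive definite matrices $\Omega_t$ by
\begin{equation}\label{Omega}
s^T\Omega_ts=\min\{\|F_{t+1}e\|^2:\ e(0)=s\}.
\end{equation}
They increase with $t$ and are bounded by controllability. Their limit $\Omega$ is the cost matrix of a standard linear quadratic problem. Put $\|s\|_\Omega^2=s^T\Omega s$ and
\begin{equation}\label{rho}
\rho(a,\delta)=\max_{s\in\R^m}\ \min_{u\in\Z^m}\|u-s\|_\Omega ,
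\end{equation}
which is the covering radius of $\Z^m$ in this norm. Note that $\rho(ta,t\delta)=\rho(a,\delta)/t$.

Completing squares in $e(N-1),e(N-2),\dots$ and using time invariance gives
\begin{equation}\label{squares}
\|F_Ne\|^2=\sum_{k=0}^{N-1}\|e(k)-\hat e(k)\|^2_{\Omega_{N-1-k}},
\end{equation}
where $\hat e(k)$ is a linear function of $e(0),\dots,e(k-1)$. In particular,
\begin{equation}\label{det}
\det(F_N^TF_N)=\prod_{t=0}^{N-1}\det\Omega_t .
\end{equation}
For one input, $\rho$ is given by a classical formula.

\begin{lemma}\label{lem:szego}
Let $m=1$ and let $\lambda_i$ be the eigenvalues of $A$. Then $\Omega=\mu^2$ and $\rho=\mu/2$, where
\begin{multline}\label{mu}
\log\mu(a,\delta)=\sum_i\log\max\{1,|\lambda_i|\}\\
+\frac1{4\pi}\int_{-\pi}^{\pi}\log\Big(\frac1{a^2}+\frac{\|G(\mathrm e^{\mathrm j\omega})\|^2}{\delta^2}\Big)d\omega .
\end{multline}
\end{lemma}

\begin{proof}
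The minimizers in \eqref{Omega} for $s=1$ have entries bounded by $a\sqrt\Omega$. A diagonal subsequence shows that $\Omega=\min\|Fh\|_2^2$ over causal $h$ with $h(0)=1$.

Write $G=\Gamma/\Delta$ with $\Delta=\det(I-z^{-1}A)$. By minimality, $\Delta$ and the entries of $\Gamma$ are coprime polynomials in $z^{-1}$. By the B\'ezout identity, $Fh$ is square summable if and only if $g=h/\Delta$ is. Thus $\Omega$ is the least mean of $\Phi|g|^2$ on the unit circle over causal square summable $g$ with $g(0)=1$, where
\[
\Phi=|\Delta|^2/a^2+\|\Gamma\|^2/\delta^2>0.
\]
Szeg\H{o}'s theorem \cite{GS} states that this minimum is the geometric mean of $\Phi$. Jensen's formula for $\Delta$ then gives \eqref{mu}.
\end{proof}

Three facts from convex geometry are used.

\smallskip
\noindent{\bf Steiner symmetrization} (see \cite{Gruber,LL}). For a compact convex $\K\subset\R^N$, the set $S_k\K$ is obtained by centering at $\xi_k=0$ every chord parallel to the $k$-th axis. It is compact, convex and symmetric in $\xi_k$, and it retains any symmetry of $\K$ in another coordinate.

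For an integrable $f\ge0$, the function $S_kf$ is the symmetric decreasing rearrangement of $f$ on each such line. It has the same integral and essential supremum as $f$ on each line. It vanishes almost everywhere outside $S_k\K$ if $f$ does so outside $\K$. Moreover,
\begin{equation}\label{contract}
\textstyle\int|S_kf-S_kg|\le\int|f-g| .
\end{equation}

\noindent{\bf Pr\'ekopa's theorem} (see \cite{Prekopa}). Integrating a log-concave function over some of its variables gives a log-concave function of the others.

\smallskip
\noindent{\bf Ball's theorem} (see \cite{Ball}). The intersection of $[-1,1]^{rN}$ with an $N$-dimensional subspace has $N$-dimensional volume at most $(2\sqrt r)^N$.

\section{Construction of Quantized Inverses}

Rounding is treated as a game. A {\em rule} is a sequence of functions $c_k(q_1,\dots,q_{k-1})$. It generates scalars
\begin{equation}\label{rule}
\xi_k=c_k(q_1,\dots,q_{k-1})+q_k,\qquad |q_k|\le\tfrac12 .
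\end{equation}
A rule {\em keeps $\xi$ in $\K$} if $\xi\in\K$ for every choice of the $q_k$. In other words, the rule names an interval of length one, and an opponent picks $\xi_k$ in it. Such an interval meets every translate of $\Z$.

\begin{lemma}\label{lem:rule}
Let $\K\subset\R^N$ be compact and convex, and let $f$ be a probability density that vanishes outside $\K$. Suppose that for each $k$ there is $w_k\in\R^N$, with first $k-1$ entries zero and $k$-th entry one, such that
\begin{equation}\label{TV}
\int|f(\xi+tw_k)-f(\xi)|\,d\xi\le|t|\quad\text{for all }t\in\R .
\end{equation}
Then some rule keeps $\xi$ in $\K$.
\end{lemma}

\begin{proof}
Symmetrize backward in time. Put $\K_{N+1}=\K$, $f_{N+1}=f$, and
\[
\K_k=S_k\K_{k+1},\qquad f_k=S_kf_{k+1}.
\]
Let $\iota_k$ be the $k$-th unit vector. The operator $S_j$ ignores translations along $\iota_j$ and commutes with translations along the other axes. Hence $S_{k+1}\cdots S_N$ maps $f(\cdot+tw_k)$ to $f_{k+1}(\cdot+t\iota_k)$. By \eqref{contract} and \eqref{TV},
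\begin{equation}\label{TV2}
\textstyle\int|f_{k+1}(\xi+t\iota_k)-f_{k+1}(\xi)|\,d\xi\le|t| .
\end{equation}

Every integrable $g\ge0$ on $\R$ satisfies
\[
2\,\mathrm{ess\,sup}\,g\le\liminf_{t\downarrow0}\frac1t\int|g(s+t)-g(s)|\,ds .
\]
Indeed, the average of $g$ over $[s,s+t]$ vanishes as $s\to\pm\infty$, has derivative $(g(s+t)-g(s))/t$, and tends to $g(s)$ almost everywhere. Apply this on the lines parallel to $\iota_k$. By \eqref{TV2} and Fatou's lemma, the essential supremum of $f_{k+1}$ on these lines has integral at most $1/2$ over the other coordinates.

It follows that the marginal density of $\xi_k$ under $f_k$ is at most $1/2$. The later operations $S_{k-1},\dots,S_1$ do not change this marginal. Therefore $\E|\xi_k|\ge1/2$ under $f_1$, for every $k$. The set $\K_1$ is convex and symmetric in each coordinate, and it supports $f_1$. It thus contains $(\E|\xi_1|,\dots,\E|\xi_N|)$, and hence $(\frac12,\dots,\frac12)$.

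We now define the rule so as to maintain
\begin{equation}\label{inv}
(\xi_1,\dots,\xi_{k-1},\tfrac12,\dots,\tfrac12)\in\K_k ,
\end{equation}
which has just been proved for $k=1$. Suppose that \eqref{inv} holds. Since $\K_k=S_k\K_{k+1}$, the interval
\[
\{s:\ (\xi_1,\dots,\xi_{k-1},s,\tfrac12,\dots,\tfrac12)\in\K_{k+1}\}
\]
has length at least one. Let $c_k$ be its midpoint. Then \eqref{inv} holds for $k+1$, whatever $q_k$ is. For $k=N+1$ it says that $\xi\in\K$.
\end{proof}

We next construct densities on intersections of slabs. For $b\ge0$ and $\tau>0$, let
\[
\varphi_{b,\tau}(t)=\begin{cases}1,&|t|\le b,\\
\cos^2\frac{\pi(|t|-b)}{2\tau},&b<|t|<b+\tau,\\
0,&|t|\ge b+\tau .\end{cases}
\]
This function is even and log-concave, and has a Lipschitz derivative. Where it is positive, put $V=-\log\varphi_{b,\tau}$. Both $|V'|$ and $V''$ are nondecreasing in $|t|$. The product $\varphi_{b,\tau}V''$ equals $\pi^2/(2\tau^2)$ for $b<|t|<b+\tau$ and is zero for $|t|<b$. Also $\int\varphi_{b,\tau}=2b+\tau$.

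\begin{lemma}\label{lem:density}
Let finitely many vectors $r_j$ span $\R^N$, and let $\varphi_j=\varphi_{b_j,\tau_j}=\exp(-V_j)$. Let $\beta\ge0$, and if $\beta>0$ assume that all $\|r_j\|\le1$. Let $f$ be the probability density proportional to
\[
\exp(-\beta\|\xi\|^2/2)\prod_j\varphi_j(r_j^T\xi).
\]
Let $J_j$ be the mean of $V_j''$ under the density on $\R$ proportional to $\varphi_j(t)\exp(-\beta t^2/2)$. Then the derivative of $f$ along any $w$ satisfies
\begin{equation}\label{densA}
\int|\partial_wf|\le\Big(\beta\|w\|^2+\sum_jJ_j(r_j^Tw)^2\Big)^{1/2}.
\end{equation}
If $\beta=0$, then $J_j=\pi^2/(\tau_j(2b_j+\tau_j))$, and for every index $i$,
\begin{equation}\label{densB}
\int|\partial_wf|\le\frac{2|r_i^Tw|}{2b_i+\tau_i}+\Big(\sum_{j\ne i}J_j(r_j^Tw)^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Zero vectors $r_j$ may be discarded. Integrate $f$ over the hyperplanes $r_j^T\xi=t$. By Pr\'ekopa's theorem, the density of $r_j^T\xi$ has the form
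\[
\varphi_j(t)\exp(-\beta t^2/2)\,\psi_j(t),
\]
where $\psi_j$ is even and log-concave. For $\beta>0$ this uses $\|r_j\|\le1$. In particular, $\psi_j$ is nonincreasing in $|t|$. Reweighting by such a function cannot increase the mean of a function that is nondecreasing in $|t|$. Hence
\begin{equation}\label{peaked}
\E V_j''(r_j^T\xi)\le J_j ,
\end{equation}
and, for $\beta=0$, also $\E|V_i'(r_i^T\xi)|\le2/(2b_i+\tau_i)$.

Write $f=\exp(-U)$ where $f>0$. Since $f$ has compact support and a Lipschitz gradient,
\[
0=\textstyle\int\partial_w^2f=\E(\partial_wU)^2-\E\,\partial_w^2U .
\]
Therefore $\int|\partial_wf|=\E|\partial_wU|\le(\E\,\partial_w^2U)^{1/2}$, and \eqref{peaked} gives \eqref{densA}.

For \eqref{densB}, write $f=\varphi_i(r_i^T\xi)\tilde f$, with $\tilde f=\exp(-\tilde U)$ where it is positive. Then
\[
\textstyle\int|\partial_wf|\le|r_i^Tw|\,\E|V_i'(r_i^T\xi)|+\E|\partial_w\tilde U| .
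\]
The function $\psi_i$ is the marginal of $\tilde f$. Integration by parts yields
\begin{align*}
\E(\partial_w\tilde U)^2-\E\,\partial_w^2\tilde U
&=\textstyle\int\varphi_i(r_i^T\xi)\,\partial_w^2\tilde f\,d\xi\\
&=-(r_i^Tw)^2\textstyle\int\varphi_i'(t)\psi_i'(t)\,dt .
\end{align*}
This is nonpositive, because $\varphi_i$ and $\psi_i$ both decrease in $|t|$. Thus $\E|\partial_w\tilde U|\le(\E\,\partial_w^2\tilde U)^{1/2}$, and \eqref{peaked} completes the proof.
\end{proof}

Condition \eqref{TV} follows from $\int|\partial_{w_k}f|\le1$. Neither lemma involves the horizon in its constants, so the horizon can be removed.

\begin{lemma}\label{lem:limit}
Consider constraints $|r_j^T\xi|\le\gamma_j$ on an infinite sequence $\xi$, each involving finitely many entries. Suppose that every $\xi_k$ is bounded by finitely many of them. If each finite family of these constraints is enforced by some rule, then one rule enforces all of them.
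\end{lemma}

\begin{proof}
Index the given rules by the finite families, directed by inclusion. Each value $c_k(q_1,\dots,q_{k-1})$ eventually lies in a compact interval that depends only on $k$. By Tychonoff's theorem a subnet converges pointwise. For a fixed $q$, each constraint is a closed condition on finitely many of these values, so it holds for the limit.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let the system \eqref{sys} be controllable and observable.
\begin{enumerate}
\item If $\rho(a,\delta)\le1/(2\pi)$, then $(a,\delta)$ is causally attainable.
\item If $(a,\delta)$ is causally attainable, then $\rho(a,\delta)\le\sqrt{m+p}$. For $m=1$ this holds for every attainable pair.
\item If $m=1$, $0<\varepsilon\le1$ and $\mu(1,\delta)^2\le1+\varepsilon^3/90$, then $(1+\varepsilon,\delta)$ is causally attainable.
\end{enumerate}
\end{theorem}

\begin{proof}
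{\em 1)} Take a Korkine--Zolotarev basis of $\Z^m$ for the norm $\|\cdot\|_\Omega$, numbered backward. That is, choose $P_m,\dots,P_1\in\Z^m$ so that the projection $P_i^*$ of $P_i$ onto the $\Omega$-orthogonal complement of $P_{i+1},\dots,P_m$ is a shortest nonzero vector of the projected lattice. That lattice has covering radius at most $\rho$, and $P_i^*/2$ is at distance $\|P_i^*\|_\Omega/2$ from it. Hence $\|P_i^*\|_\Omega\le2\rho$. The matrix $P=[P_1\ \cdots\ P_m]$ is unimodular, and $P^{-1}P_i^*$ has first $i-1$ entries zero and $i$-th entry one.

Fix a horizon $N$. Put $e(k)=P\xi(k)$, and order the scalars $\xi_i(k)$ first by $k$ and then by $i$. Let $r_j^T$ be the rows of $F_N$ in these coordinates, and let
\[
\K=\{\xi:\ |r_j^T\xi|\le1\text{ for all }j\}.
\]
Let $w_{k,i}$ represent the input that is zero before time $k$, equals $P_i^*$ at time $k$, and continues optimally in the sense of \eqref{Omega}. It has the triangular form required in Lemma~\ref{lem:rule}, and
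\[
\sum_j(r_j^Tw_{k,i})^2=\|P_i^*\|^2_{\Omega_{N-1-k}}\le4\rho^2 .
\]
Apply \eqref{densA} with $\beta=0$ and $\varphi_j=\varphi_{0,1}$, so that $J_j=\pi^2$. It gives $\int|\partial_{w_{k,i}}f|\le2\pi\rho\le1$. By Lemmas~\ref{lem:rule} and \ref{lem:limit}, one rule enforces $\|Fe\|_\infty\le1$ for all time.

At time $k$, put $\nu=P^{-1}v(k)$. For $i=1,\dots,m$, let $c$ be the current value of the rule, and let $\bar u_i$ be an integer nearest to $\nu_i+c$. Then $\xi_i(k)=\bar u_i-\nu_i$ satisfies \eqref{rule}. The input $u(k)=P\bar u$ is integer-valued and causal, and $u(k)-v(k)=P\xi(k)$.

{\em 2)} Fix a causal law and a horizon $N$. Let $\rho_t$ be the covering radius \eqref{rho} with $\Omega_t$ in place of $\Omega$. Choose $v(k)$ recursively so that $v(k)+\hat e(k)$ is a farthest point from $\Z^m$ in the norm of $\Omega_{N-1-k}$. Since $e(k)-\hat e(k)=u(k)-(v(k)+\hat e(k))$, identity \eqref{squares} gives
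\[
(m+p)N\ge\|F_Ne\|^2\ge\sum_{t=0}^{N-1}\rho_t^2 .
\]
As $\rho_t\to\rho$, the first claim follows.

Now let $m=1$ and $\mathcal B_N=\{e:\|F_Ne\|_\infty\le1\}$. The set $F_N\mathcal B_N$ is a section of the cube $[-1,1]^{(p+1)N}$. Ball's theorem, \eqref{det} and Lemma~\ref{lem:szego} give
\begin{equation}\label{vol}
\limsup_{N\to\infty}\,(\mathrm{vol}\,\mathcal B_N)^{1/N}\le\frac{2\sqrt{p+1}}{\mu(a,\delta)} .
\end{equation}
If $(a,\delta)$ is attainable, the integer translates of $\mathcal B_N$ cover $\R^N$. Then $\mathrm{vol}\,\mathcal B_N\ge1$, and so $\rho=\mu/2\le\sqrt{p+1}$.

{\em 3)} Let $\xi=e$. In Lemma~\ref{lem:density} take $\beta=0$, use $\varphi_{1,\varepsilon}$ for each sample of $e$, and use $\varphi_{0,1}$ for each entry of $Ge/\delta$. Let $w_k$ be the optimal continuation, for $a=1$, of a unit sample at time $k$. The sample $e(k)$ contributes exactly one to its cost. All other rows together therefore contribute at most $\mu(1,\delta)^2-1$.

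Every $J_j$ is at most $\pi^2/\varepsilon$. Taking for $i$ the row of $e(k)$, we obtain from \eqref{densB}
\[
\int|\partial_{w_k}f|\le\frac2{2+\varepsilon}+\Big(\frac{\pi^2\varepsilon^2}{90}\Big)^{1/2}
\le1-\frac\varepsilon3+\frac\varepsilon3=1 .
\]
The rest is as in part 1).
\end{proof}

By homogeneity, parts 1) and 2) locate the boundary of the causally attainable region on every ray within the factor $2\pi\sqrt{m+p}$. For one input and one output this factor is less than $9$.

The number one in the deviation $1+\varepsilon$ of part 3) cannot be lowered. If $a<1$, a constant reference in $(0,1-a)$ permits no input other than $u=0$. For a stable scalar plant this forces $\delta\ge(1-a)|G(1)|$, however narrow the pass band is. Reaching this threshold is what allows two-level inputs in the next result.

\begin{corollary}\label{cor:finite}
Let \eqref{sys} be controllable and observable with $m=1$. Let $M\ge1$ be an integer and $0<\theta<1/2$. Consider inputs $u(k)\in\{0,1,\dots,M\}$ and references $v(k)\in[\theta M,(1-\theta)M]$. Put
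\begin{multline*}
R(\delta)=\sum_i\log\max\{1,|\lambda_i|\}\\
+\frac1{4\pi}\int_{-\pi}^\pi\log\Big(1+\frac{M^2\|G(\mathrm e^{\mathrm j\omega})\|^2}{\delta^2}\Big)d\omega .
\end{multline*}
A causal law with $\|Gu-Gv\|_\infty\le\delta$ for all such $v$ exists if
\[
R(\delta)\le\max\{\log(\theta M/\pi),\ \theta^3/200\}.
\]
No such law exists, even with unlimited preview, if
\[
R(\delta)>\log\frac{2\sqrt{p+1}\,(M+1)}{1-2\theta}.
\]
\end{corollary}

\begin{proof}
Note that $\exp R(\delta)=M\mu(M,\delta)$. If $R(\delta)\le\log(\theta M/\pi)$, then $\mu(\theta M,\delta)\le\mu(M,\delta)/\theta\le1/\pi$. Part 1) of Theorem~\ref{thm:main} gives $|u(k)-v(k)|\le\theta M$, so $0\le u(k)\le M$.

If $R(\delta)\le\theta^3/200$, then $\mu(1,\delta)^2\le\exp(2R(\delta))\le1+\theta^3/99$. Part 3) applies with some $\varepsilon<\theta$, and the integer $u(k)$ satisfies $-1<u(k)<M+1$.

Conversely, suppose that a law exists, and take $a=M$. Then $(M+1)^N$ translates of $\mathcal B_N$ cover a cube of side $(1-2\theta)M$ in $\R^N$. Comparing volumes and using \eqref{vol} gives the last claim.
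\end{proof}

For fixed $\theta$ and $p$, the accuracy $\delta$ therefore costs $R(\delta)/\log2$ bits per sample, up to an additive constant. Causality, the peak criterion and the absence of overload are all included in this constant.

The laws can be written in terms of data, which we do for $m=1$. Let $T_p\ge1$ be at least the observability index. Take a noise-free record whose input is persistently exciting of order $n+T_p+1$. Split its Hankel matrices of depth $T_p+1$ into the first $T_p$ block rows $U_p,Y_p$ and the last block rows $U_f,Y_f$. By \cite{Willems,MR}, the input-output windows $\chi$ of length $T_p$ form the range of $[U_p^T\ Y_p^T]^T$. If the next input is $s$, the next output is $Y_fg$ for any solution of
\[
\begin{bmatrix}U_p\\Y_p\\U_f\end{bmatrix}g=\begin{bmatrix}\chi\\s\end{bmatrix}.
\]
Denote the shifted window by $\chi^+(\chi,s)$. Let $\mathcal S_0$ be the set of windows whose input entries are bounded by $a$ and whose output entries are bounded by $\delta$. Following \cite{Bertsekas}, define
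\[
\mathcal S_{j+1}=\{\chi\in\mathcal S_0:\ \exists c,\ \chi^+(\chi,c\pm\tfrac12)\in\mathcal S_j\},
\]
where both signs are required, and put $\mathcal S=\bigcap_j\mathcal S_j$.

\medskip
\noindent{\bf Algorithm 1} (Quantized inversion, $m=1$)
\begin{enumerate}
\item {\bf Setup:} Form $\mathcal S$ from the data. Set $\chi=0$ and $k=0$.
\item {\bf Input:} $v(k)$.
\item Find $c$ with $\chi^+(\chi,c\pm\frac12)\in\mathcal S$.
\item {\bf Output:} an integer $u(k)$ nearest to $v(k)+c$.
\item Replace $\chi$ by $\chi^+(\chi,u(k)-v(k))$, increase $k$, and return to step 2.
\end{enumerate}
\medskip

The algorithm succeeds for every pair $(a,\delta)$ provided by part 1) or 3) of Theorem~\ref{thm:main}. The $\mathcal S_j$ are decreasing compact polytopes, and the rule in the proof shows that all of them contain zero. For $\chi\in\mathcal S$, the values $c$ that are admissible for $\mathcal S_j$ form decreasing nonempty compact sets, so step 3 is feasible. Convexity then keeps the new window in $\mathcal S$.

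For a task of length $N$ one may use $\mathcal S_{N-1-k}$ at time $k$. This is a finite computation, although the number of facets may grow rapidly.

\begin{example}\label{ex:band}
Let $G$ be scalar and stable, with $|G|\le1$ on the unit circle. Suppose that $|G|\le\eta\le1$ outside a set of frequencies of relative measure $t>0$. The set is otherwise arbitrary. For $M=1$,
\[
R(\delta)\le\frac t2\log(1+\delta^{-2})+\frac{\eta^2}{2\delta^2}.
\]
With $\alpha=\theta^3/200$, a causal two-level law thus achieves
\[
\delta=\max\big\{\eta/\sqrt\alpha,\ (\exp(\alpha/t)-1)^{-1/2}\big\}.
\]
The error decreases exponentially in $1/t$ until it reaches the order of the stop-band gain. For a single low-pass band, the exponent of \cite{DGK} is much better.

If $\theta M\ge\sqrt2\pi$, the bound $R(\delta)\le\log\sqrt2+t\log(M/\delta)$, valid for $\eta\le\delta/M\le1$, gives
\[
\delta=M\max\big\{\eta,\ (\sqrt2\pi/(\theta M))^{1/t}\big\}.
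\]
Conversely, if $|G|\ge1/2$ on a set of relative measure $t$, Corollary~\ref{cor:finite} forces $\delta\ge(M/2)(C_\theta M)^{-1/t}$, where $C_\theta$ depends only on $\theta$. The exponent $(\log M)/t$ is therefore asymptotically optimal as $M$ grows.
\end{example}

\begin{example}\label{ex:allpass}
Consider the stable all-pass plant
\begin{equation}\label{allpass}
G(z)=\Big(\frac{z^{-1}-1/2}{1-z^{-1}/2}\Big)^n .
\end{equation}
Here $\mu^2=a^{-2}+\delta^{-2}$, so $a=\delta=\sqrt2\pi$ is causally attainable for every $n$.

Linear error feedback uses a linear time-invariant rule in \eqref{rule}. Then $e=hq$ for a causal filter with $h(0)=1$, and a suitable $v$ produces any sequence $q$ with $|q_k|<1/2$. Its peak errors are $\|h\|_1/2$ and $\|Gh\|_1/2$. We claim that, for an absolute constant $c_0>0$,
\begin{equation}\label{sqrtn}
\|h\|_1<\infty\quad\Longrightarrow\quad\|Gh\|_1\ge c_0\sqrt n .
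\end{equation}

The argument is that of \cite{SZ}. On the unit circle put $\Psi=(1-z^{-2})\overline G$. The mean of $Gh\Psi=(1-z^{-2})h$ is one. It suffices to show that all Fourier coefficients of $\Psi$ are $O(n^{-1/2})$.

For $z^{-1}=\mathrm e^{\mathrm j\omega}$ we have $G=\mathrm e^{\mathrm jn\phi(\omega)}$ with $\phi'=3/(5-4\cos\omega)$. Hence $|\phi''|\ge\frac4{27}|\sin\omega|$. The set $2^{-l-1}\le|\sin\omega|\le2^{-l}$ consists of at most four intervals. On each of them, $1-z^{-2}$ has supremum and total variation $O(2^{-l})$. Van der Corput's second derivative estimate \cite[Ch.~VIII]{Stein} bounds its contribution to any Fourier coefficient by $O((n2^{-l})^{-1/2}2^{-l})$. Summation over $l\ge0$ proves \eqref{sqrtn}.
\end{example}

\section{Application to Disturbance Observer}

Let the plant input now be $u=u_0+d-\hat d$, where $u_0$ is a known command, $d$ is a disturbance and $\hat d$ is a real-valued compensation. Suppose that the plant has an $L$-delay inverse with $L\ge1$. With exact data, exact measurements and initial rest, the data-based inverse of \cite{ELS} returns $u(k-L)$ at time $k$, and hence $d(k-L)$. We take this information as given. Its sensitivity to measurement noise is a separate issue, which is not addressed here.

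The choice in \cite{ELS} is $\hat d(k)=d(k-L)$. We allow any {\em observer}, meaning any sequence of functions
\[
\hat d(k)=\phi_k(d(0),\dots,d(k-L)).
\]
The disturbances are $d=Wq$ with $\|q\|_\infty\le1$, where $W$ is a causal $m\times m$ filter whose impulse response has $W(0)$ invertible. For example, $W=I$ gives bounded disturbances, and $W=(1-z^{-1})^{-1}I$ gives disturbances with bounded increments.

Put $e=d-\hat d$, so that $Ge$ is the deviation of the output from its nominal value. With the weights of \eqref{F}, the optimal peak-to-peak performance is
\[
\gamma^*=\inf_{\text{observers}}\ \sup_{\|q\|_\infty\le1}\|Fe\|_\infty .
\]
A linear time-invariant observer gives $e=Hq$, where $H$ is causal and
\begin{equation}\label{H}
H(t)=W(t),\qquad 0\le t<L .
\end{equation}
Let $\sigma^*$ be the infimum, over such $H$, of the largest $\ell_2$ norm of a row of $FH$. It is the best bound on the standard deviations of the components of $Fe$ that such an observer achieves for unit white noise $q$. It is finite by controllability, and is the value of a convex $H_2$ problem.

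\begin{theorem}\label{thm:dob}
Let \eqref{sys} be controllable and observable, let $L\ge1$, and let $W(0)$ be invertible. For observers that know $d$ exactly with delay $L$,
\begin{equation}\label{dob}
\sigma^*\le\gamma^*\le6\sqrt{mL\log(40(m+p)L)}\;\sigma^* .
\end{equation}
If $m=L=1$ and $W(0)=1$, then also
\begin{equation}\label{dob1}
\mu(a,\delta)/\sqrt{p+1}\le\gamma^*\le2\pi\mu(a,\delta).
\end{equation}
\end{theorem}

\begin{proof}
{\em Lower bound.} Suppose that an observer achieves $\gamma$, and put $\zeta=Fe$. Let the entries of $q$ be independent uniform signs, and define
\[
H_N(t)=\frac1N\sum_{l=0}^{N-1}\E\,[e(l+t)q(l)^T].
\]
For $t<L$, the value $\hat d(l+t)$ is independent of $q(l)$, so $H_N$ satisfies \eqref{H}. Since $e(k)$ is independent of $q(l)$ for $k<l$, the coefficient $(FH_N)(t)$ is the same average with $\zeta$ in place of $e$.

Bessel's inequality gives $\sum_l\|\E[\zeta_i(k)q(l)]\|^2\le\gamma^2$ for all $i$ and $k$. By convexity, the $i$-th row satisfies
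\[
\sum_{t=0}^{t_0}\|(FH_N)_i(t)\|^2\le\frac{N+t_0}N\,\gamma^2
\]
for every $t_0$. The entries of $H_N$ are bounded by $a\gamma$. A diagonal subsequence converges to a filter $H$ that satisfies \eqref{H} and for which the rows of $FH$ have norm at most $\gamma$. Thus $\sigma^*\le\gamma^*$.

{\em A rule for normalized rows.} Consider finitely supported rows $r_j^T$, including all unit rows, with $\|r_j\|\le1$. Suppose that every column has squared norm at most $\kappa$, where $\kappa\ge1$. On a finite horizon, and for finitely many rows that include the unit rows, apply Lemma~\ref{lem:density} with
\[
\beta=\tfrac12,\qquad\varphi_j=\varphi_{b,1},\qquad b=2\sqrt{\log(20\kappa)} .
\]
Then
\[
J_j\le\frac{\pi^2\exp(-b^2/4)}{\int_{-1}^1\exp(-t^2/4)\,dt}\le\frac1{2\kappa}.
\]
The right side of \eqref{densA} is thus at most one along every coordinate axis. Lemmas~\ref{lem:rule} and \ref{lem:limit} give a rule with $|r_j^T\xi|\le b+1$. After scaling by two, we have a strictly causal map $c$ such that $\xi=q+c(q)$ satisfies
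\begin{equation}\label{normrows}
|r_j^T\xi|\le6\sqrt{\log(20\kappa)}\quad\text{whenever }\|q\|_\infty\le1 .
\end{equation}

{\em Upper bound.} Fix $H$ satisfying \eqref{H} such that the rows of $T=FH$ have norm at most $\sigma$. For a residue $s$ modulo $L$, put
\[
\sigma_{i,j,s}^2=\sum_{t\equiv s\ (\mathrm{mod}\ L)}T_{ij}(t)^2 .
\]
Split $q$ into the $mL$ scalar sequences $(q_j(s+lL))_{l\ge0}$, where $1\le j\le m$ and $0\le s<L$. A sequence $\xi$ placed in the positions of the pair $(j,s)$ contributes
\[
\textstyle\sum_lT_{ij}(k-s-lL)\,\xi_l
\]
to output $i$ of $T$ at time $k$. Divide this row by $\sigma_{i,j,k-s}$, and discard it if that number is zero. The resulting rows have norm at most one, and each column has squared norm at most $(m+p)L$. After the unit rows are added, \eqref{normrows} applies with $\kappa=2(m+p)L$.

Do this for each pair $(j,s)$, and merge the corrections into one signal $c$. Successive samples of each sequence are $L$ steps apart, so $c(k)$ depends only on $q(0),\dots,q(k-L)$. Set
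\[
\hat d=(W-H)q-Hc .
\]
This is an observer, by \eqref{H} and because $q$ is a causal function of $d$. It gives $e=H(q+c)$ and $\zeta=Fe=T(q+c)$. Hence
\begin{align*}
|\zeta_i(k)|&\le6\sqrt{\log(20\kappa)}\sum_{j,s}\sigma_{i,j,k-s}\\
&\le6\sqrt{mL\log(20\kappa)}\;\sigma
\end{align*}
by the Cauchy--Schwarz inequality. This proves \eqref{dob}.

{\em The case $m=L=1$.} Every $H$ with $H(0)=1$ has $\|FH\|_2\ge\mu$, so $\sigma^*\ge\mu/\sqrt{p+1}$. For the upper bound, apply the proof of Theorem~\ref{thm:main}, part 1), to the pair $(\pi\mu a,\pi\mu\delta)$, and scale the rule by two. This gives a strictly causal $c$ with $\|F(q+c)\|_\infty\le2\pi\mu$ whenever $\|q\|_\infty\le1$. Take $\hat d=(W-1)q-c$.
\end{proof}

\begin{example}
Take the plant \eqref{allpass} with $L=1$, $W(0)=1$ and $a=\delta=1$. By \eqref{dob1}, a nonlinear observer keeps both the residual disturbance and the output deviation at most $2\sqrt2\pi<9$, for every $n$. By \eqref{sqrtn}, every linear time-invariant observer with a bounded residual has a worst-case output deviation of at least $c_0\sqrt n$. This includes the choice $\hat d(k)=d(k-1)$.
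\end{example}

\begin{example}
The dependence on the dimensions in \eqref{dob} cannot be removed. Let $W=I$ and $a=\delta=1$, and in both cases below let the outputs include the input itself, so that the plant is invertible.

First, add one output that sums all $m$ inputs over the last $L$ steps. The $mL$ disturbance values in this sum are unknown when the corresponding compensations are chosen. Thus $\gamma^*\ge mL$, while $H=I$ gives $\sigma^*\le\sqrt{mL}$.

Second, let $m=L=1$, and add the $2^l$ signed sums of the last $l$ inputs. The disturbance can enforce $|e(k)|\ge1$ at every step. Thus $\gamma^*\ge l$, while $\sigma^*\le\sqrt l$. The ratio is at least of order $\sqrt{\log p}$.
\end{example}

\section{Conclusions}

For minimal LTI systems, the peak errors of causal quantized inversion have been determined by a linear quadratic cost, within a factor that depends only on the numbers of inputs and outputs. For one input this cost is a Bode-type integral. It also gives the number of bits per sample up to an additive constant, when the reference keeps a fixed relative distance from saturation. The same argument shows that nonlinear disturbance observers with exact delayed information reach the $H_2$ optimum in the peak-to-peak sense, up to a factor that is independent of the plant order. Linear designs do not have this property. Efficient computation of the laws, their robustness to noisy data, and the best exponent for two-level inputs are left open.

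\begin{thebibliography}{99}

\bibitem{Willems} J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, ``A note on persistency of excitation,'' {\em Systems \& Control Letters}, vol. 54, 2005.

\bibitem{MR} I. Markovsky and P. Rapisarda, ``Data-driven simulation and control,'' {\em Int. J. Control}, vol. 81, 2008.

\bibitem{ELS} Y. Eun, J. Lee, and H. Shim, ``Data-driven inverse of linear systems and application to disturbance observers,'' arXiv:2211.07120, 2022.

\bibitem{Sain} M. K. Sain and J. L. Massey, ``Invertibility of linear time-invariant dynamical systems,'' {\em IEEE Trans. Autom. Control}, vol. 14, 1969.

\bibitem{Breukelman} E. Breukelman, T. Shinohara, J. Lee, and H. Sandberg, ``Data-driven unknown input reconstruction for MIMO systems with convergence guarantees,'' arXiv:2604.08018, 2026.

\bibitem{GC} M. A. Gerzon and P. G. Craven, ``Optimal noise shaping and dither of digital signals,'' {\em 87th AES Convention}, 1989.

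\bibitem{AS} S. Azuma and T. Sugie, ``Optimal dynamic quantizers for discrete-valued input control,'' {\em Automatica}, vol. 44, 2008.

\bibitem{DP} M. A. Dahleh and J. B. Pearson, ``$\ell^1$-optimal feedback controllers for MIMO discrete-time systems,'' {\em IEEE Trans. Autom. Control}, vol. 32, 1987.

\bibitem{Gunturk} C. S. G\"unt\"urk, ``One-bit sigma-delta quantization with exponential accuracy,'' {\em Comm. Pure Appl. Math.}, vol. 56, 2003.

\bibitem{DGK} P. Deift, C. S. G\"unt\"urk, and F. Krahmer, ``An optimal family of exponentially accurate one-bit sigma-delta quantization schemes,'' {\em Comm. Pure Appl. Math.}, vol. 64, 2011.

\bibitem{KW} F. Krahmer and R. Ward, ``Lower bounds for the error decay incurred by coarse quantization schemes,'' {\em Appl. Comput. Harmon. Anal.}, vol. 32, 2012.

\bibitem{CG} E. Chou and C. S. G\"unt\"urk, ``Distributed noise-shaping quantization: II. Classical frames,'' in {\em Excursions in Harmonic Analysis}, vol. 5, 2017.

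\bibitem{DS} M. A. Dahleh and J. S. Shamma, ``Rejection of persistent bounded disturbances: Nonlinear controllers,'' {\em Systems \& Control Letters}, vol. 18, 1992.

\bibitem{Stoorvogel} A. A. Stoorvogel, ``Nonlinear $L_1$ optimal controllers for linear systems,'' {\em IEEE Trans. Autom. Control}, vol. 40, 1995.

\bibitem{Bertsekas} D. P. Bertsekas, ``Infinite-time reachability of state-space regions by using feedback control,'' {\em IEEE Trans. Autom. Control}, vol. 17, 1972.

\bibitem{Shamma} J. S. Shamma, ``Optimization of the $\ell^\infty$-induced norm under full state feedback,'' {\em IEEE Trans. Autom. Control}, vol. 41, 1996.

\bibitem{BN} N. Bansal and A. Nikolov, ``Discrepancy theory: An algorithmic and geometric perspective,'' arXiv:2608.00140, 2026.

\bibitem{Babai} L. Babai, ``On Lov\'asz' lattice reduction and the nearest lattice point problem,'' {\em Combinatorica}, vol. 6, 1986.

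\bibitem{BS} W. Banaszczyk and S. J. Szarek, ``Lattice coverings and Gaussian measures of $n$-dimensional convex bodies,'' {\em Discrete Comput. Geom.}, vol. 17, 1997.

\bibitem{GFL} S. Guo, E. X. Fang, and J. Lu, ``Vector balancing and directional total variation,'' preprint, 2026 (details not verified).

\bibitem{KL} S. R. Karingula and S. Lovett, ``An elementary proof of the Koml\'os conjecture,'' preprint, 2026 (details not verified).

\bibitem{GS} U. Grenander and G. Szeg\H{o}, {\em Toeplitz Forms and Their Applications}. Univ. of California Press, 1958.

\bibitem{Gruber} P. M. Gruber, {\em Convex and Discrete Geometry}. Springer, 2007.

\bibitem{LL} E. H. Lieb and M. Loss, {\em Analysis}, 2nd ed. AMS, 2001.

\bibitem{Prekopa} A. Pr\'ekopa, ``On logarithmic concave measures and functions,'' {\em Acta Sci. Math. (Szeged)}, vol. 34, 1973.

\bibitem{Ball} K. Ball, ``Volumes of sections of cubes and related problems,'' in {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol. 1376, 1989.

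\bibitem{SZ} O. Szehr and R. Zarouf, ``Explicit counterexamples to Sch\"affer's conjecture,'' {\em J. Math. Pures Appl.}, vol. 146, 2021.

\bibitem{Stein} E. M. Stein, {\em Harmonic Analysis}. Princeton Univ. Press, 1993.

\end{thebibliography}
\end{document}
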